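# Stochastic continuation attains the semidefinite approximation ratio of every constraint satisfaction problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) is simulated annealing with a temperature-dependent energy and a temperature-dependent communication mechanism. Its convergence theory shows that this freedom does no harm in the long run, but does not say what it can achieve in polynomial time.

We answer this question for weighted constraint satisfaction. For every finite family of constraints on a finite alphabet and every $\varepsilon>0$, we construct a randomized SC scheme whose expected value after $O(n^2)$ single-site Metropolis steps is within $\varepsilon$ of the guarantee of the basic semidefinite relaxation, on every instance with $n$ variables. The chain stays on the original state space and has a bounded number of stages. Its energies are computed by a bounded number of rounds of message passing. The guarantee is optimal among polynomial-time algorithms if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

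## 1. Introduction

Many of the energies to which simulated annealing (SA) is applied are sums of local terms. Fix an alphabet $A=\{0,\dots,d-1\}$ with $d\ge2$, and a finite family $\Gamma$ of functions $f:A^k\to[0,1]$. An *instance* on $V=\{1,\dots,n\}$ is a finite set of terms. Each term $C$ consists of a $k$-tuple of distinct variables, a function $f_C\in\Gamma$ and a weight $w_C>0$, and the weights sum to one. On $E=A^V$ we set
$$
\operatorname{val}(x)=\sum_C w_Cf_C(x_C),\qquad U=1-\operatorname{val},\qquad \operatorname{opt}=\max_E\operatorname{val}.
$$
This covers Max-Cut, Max-$k$-Sat, and Markov random fields built from finitely many potentials.

The classical results on SA, due to Hajek (1988) and Catoni (1992), fix the energy and let the computing time go to infinity. Robini and Reissman (2011) proved that, under weak conditions, Catoni's optimal convergence exponent can still be approached when the energy and the communication mechanism depend on the temperature. They call such algorithms stochastic continuation (SC). The purpose of SC is to do better than SA, yet their bound involves only the limit landscape, so it cannot detect an improvement. We therefore ask: *how good a state can SC be guaranteed to reach in a number of steps polynomial in $n$?*

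There is a natural ceiling. Let $\operatorname{sdp}\ge\operatorname{opt}$ be the value of the basic semidefinite relaxation, which is recalled in Section 3. Let $\alpha>0$ and $\alpha_0\in\mathbb R$ be such that
$$
\operatorname{opt}\ge\alpha\operatorname{sdp}+\alpha_0\quad\text{for every instance over }\Gamma. \tag{1}
$$
Raghavendra (2008) showed, assuming the Unique Games Conjecture, that if (1) fails then it is NP-hard to guarantee the value $\alpha\operatorname{opt}+\alpha_0-\varepsilon$ for small $\varepsilon$. A proof of the conjecture has been announced by OpenAI (2026). Our proofs use neither result.

The guarantees that we know of for local search on $E$ fall short of this ceiling. Khanna et al. (1998) obtained a constant ratio for constraint satisfaction by modifying the objective, and Oveis Gharan and Vondrák (2011) used a temperature-dependent objective for submodular maximization. Liu et al. (2024) showed that Glauber dynamics can imitate spectral methods on planted models. SA itself is subject to strong lower bounds (Chen et al., 2023). Local dynamics that emulate semidefinite relaxations do exist, but they attach a real vector or a continuous spin to each variable (Mei et al., 2017; Erementchouk et al., 2023; Yau et al., 2024). An SC chain holds one symbol per variable and remembers nothing else.

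We show that SC nevertheless reaches the ceiling. Whenever (1) holds, there is a randomized SC algorithm on $E$ such that
$$
\mathbb E\operatorname{val}(X_t)\ge\alpha\operatorname{sdp}+\alpha_0-\varepsilon\qquad\text{for all }t\ge C_*n^2,
$$
for every instance and every initial state. Nothing is assumed about the degrees, the weights or the density of the instance. The moves change one coordinate and are proposed independently of the instance. The energies are local, in the sense that a bounded number of rounds of message passing computes them. The constants depend on $\Gamma$, $\alpha$, $\alpha_0$ and $\varepsilon$ only.

Section 2 defines local schemes and analyzes a single annealing stage. Section 3 collects the facts that we need about the relaxation. The algorithm and the main result, Theorem 1, are in Section 4.

## 2. Definitions and basic ideas

An SC process consists of energies $U_\tau:E\to\mathbb R$ and Markov matrices $q_\tau$ on $E$ that converge, as $\tau\to0$, to $U$ and to an irreducible matrix $q$. At temperature $\tau$, the chain moves from $x$ to $x'\neq x$ with probability
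$$
q_\tau(x,x')\exp\bigl(-\tau^{-1}(U_\tau(x')-U_\tau(x))^+\bigr).
$$
An SC algorithm runs this chain along a nonincreasing sequence of temperatures.

Some restriction on $U_\tau$ is needed, since otherwise it could be the distance to the output of another algorithm. Put
$$
\deg(v)=\sum_{C\ni v}w_C,\qquad I=V\times A,\qquad N=nd,\qquad p_{(v,a)}=\frac1{2d}\Bigl(\frac{\deg(v)}k+\frac1n\Bigr).
$$
Then $p$ is a probability distribution on $I$, and
$$
p_{(v,a)}\ge\frac1{2N},\qquad \deg(v)\le2kd\,p_{(v,a)}. \tag{2}
$$

A scheme may use the following random data, drawn before the run:

- shared random variables and independent marks on the variables, with laws that do not depend on the instance;
- uniformly random disjoint blocks $V_1,\dots,V_J\subset V$ of a given size, whose elements are called *probes*;
- for each probe, an *anchor* in $I$, drawn independently from $p$.

The *sign* of a probe $u$ is $+1$ if $x_u=1$ and $-1$ otherwise. A probe thus stores one bit on behalf of its anchor, which need not be close to it.

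We say that the scheme is *local of depth $R$* if each $U_\tau(x)$ can be computed as follows. Every variable $v$ holds a list of at most $R$ real numbers. The list is initialized from $n$, $\deg(v)$, $x_v$, the marks of $v$, its block if it has one, and, for each $j$ and $a$, the sum of the signs of the probes of $V_j$ anchored at $(v,a)$. In each of at most $R$ rounds, $v$ updates its list using a sum
$$
\sum_{C\ni v}w_C\,\Phi(f_C,\text{ position of }v\text{ in }C,\text{ lists of the variables of }C),
$$
where $\Phi$ takes values in $\mathbb R^R$. Finally, $U_\tau(x)$ is the sum of the first entries of the lists. The rules may depend on $\tau$ and on the shared random variables, but not on the instance.

Such a computation sees only neighborhoods of bounded radius. These neighborhoods do not distinguish a bipartite regular graph of large girth from one whose maximum cut is close to one half. Global information must therefore come from the Markov chain.

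The basic idea is that a Metropolis chain with positive semidefinite couplings cannot remain unpolarized along an unstable direction, even if it mixes slowly. Let $B\succeq0$ be an $m\times m$ matrix and let $\gamma(\sigma)\propto\exp(\sigma^{\mathsf T}B\sigma/2)$ on $\{-1,1\}^m$. For a probability measure $\nu$ on this set, define
$$
\mathcal D(\nu)=\sum_{l=1}^m\mathbb E_\nu\operatorname{KL}\bigl(\nu(\sigma_l\in\cdot\mid\sigma_{-l})\,\big\|\,\gamma(\sigma_l\in\cdot\mid\sigma_{-l})\bigr).
$$
The use of measures with small entropy dissipation, and the transfer of this property to a Gaussian auxiliary variable, come from Liu et al. (2024). The auxiliary variable is that of the Hubbard–Stratonovich transformation; see also Bauerschmidt and Bodineau (2019). We write $|\cdot|$ for the Euclidean norm.

**Proposition 1.** *For every $\nu$, there are $\theta_1,\dots,\theta_m\in[0,1]$ such that*
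$$
\sum_l\theta_l\le\tfrac32\,\mathbb E_\nu\,\sigma^{\mathsf T}B\sigma+\tfrac12+\mathcal D(\nu)\operatorname{tr}B \tag{3}
$$
*and, for every $b\in\mathbb R^m$ with $bb^{\mathsf T}\preceq B$,*
$$
\sum_lb_l^2(1-\theta_l)\le1+\tfrac12|b|^2\mathcal D(\nu). \tag{4}
$$

**Proof.** Let $\sigma\sim\nu$, let $g$ be an independent standard Gaussian vector, and put
$$
\chi=B^{1/2}\sigma+g,\qquad\varphi=B^{1/2}\chi,\qquad\bar\sigma_l=\tanh\varphi_l,\qquad\hat\sigma=\mathbb E[\sigma\mid\chi],\qquad\theta_l=\mathbb E\bar\sigma_l^2 .
$$
If $\sigma$ had law $\gamma$, the joint density of $(\sigma,\chi)$ would be proportional to $\exp(\varphi\cdot\sigma-|\chi|^2/2)$. The conditional mean of $\sigma_l$ given $(\sigma_{-l},\chi)$ would then be $\bar\sigma_l$.

Fix $\sigma_{-l}$. The divergence between the laws of $(\sigma_l,\chi)$ under $\nu$ and under $\gamma$ equals the divergence between the laws of $\sigma_l$, because $\chi$ is generated from $\sigma$ by the same kernel. By the chain rule, it is at least the mean divergence between the conditional laws of $\sigma_l$ given $\chi$. The inequalities of Jensen and Pinsker then give
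$$
\mathbb E|\hat\sigma-\bar\sigma|^2\le\sum_l\mathbb E\bigl(\mathbb E[\sigma_l\mid\sigma_{-l},\chi]-\bar\sigma_l\bigr)^2\le2\mathcal D(\nu). \tag{5}
$$

Let $e=\mathbb E\,\sigma^{\mathsf T}B\sigma$. Then $e=\mathbb E\,\sigma\cdot\varphi=\mathbb E\,\hat\sigma\cdot\varphi$, and
$$
\mathbb E|\varphi|^2=\mathbb E\,\sigma^{\mathsf T}B^2\sigma+\operatorname{tr}B\le(e+1)\operatorname{tr}B .
$$
Since $\bar\sigma_l^2\le\bar\sigma_l\varphi_l$, inequality (5) yields
$$
\sum_l\theta_l\le e+\bigl(2\mathcal D(\nu)(e+1)\operatorname{tr}B\bigr)^{1/2}\le e+\frac{e+1}2+\mathcal D(\nu)\operatorname{tr}B,
$$
which is (3).

If $bb^{\mathsf T}\preceq B$, then $b=B^{1/2}u$ with $|u|\le1$. Gaussian integration by parts gives
$$
\mathbb E\bigl[(u\cdot g)(b\cdot\bar\sigma-u\cdot\chi)\bigr]=\sum_lb_l^2(1-\theta_l)-|u|^2 .
$$
On the other hand, $\mathbb E[u\cdot g\mid\chi]=u\cdot\chi-b\cdot\hat\sigma$. The left-hand side is therefore
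$$
\mathbb E\bigl[(u\cdot\chi-b\cdot\hat\sigma)(b\cdot\bar\sigma-u\cdot\chi)\bigr]\le\tfrac14\,\mathbb E\bigl(b\cdot(\bar\sigma-\hat\sigma)\bigr)^2,
$$
and (4) follows from (5). ∎

We apply this to one block of probes. Equip $\mathbb R^I$ with the inner product $\langle y,z\rangle=\sum_ip_iy_iz_i$, its norm $\|\cdot\|$, and the norms $\|y\|_1=\sum_ip_i|y_i|$ and $\|y\|_\infty=\max_i|y_i|$. Let $P$ be a fixed self-adjoint operator with $\|P\|\le1$, and put
$$
\rho(P)=\max_{\|y\|\le1}\|Py\|_1=\max_{\|z\|_\infty\le1}\|Pz\| .
$$
The two maxima agree by duality. Given independent anchors $i_1,\dots,i_m$ of law $p$, define
$$
s(\sigma)=\frac1m\sum_{l=1}^m\sigma_l\,\frac{\mathbf 1_{i_l}}{p_{i_l}},\qquad\text{so that}\qquad\langle y,s(\sigma)\rangle=\frac1m\sum_l\sigma_ly_{i_l}. \tag{6}
$$
Over $\{-1,1\}^m$, the norm of $s(\sigma)$ is largest when all the signs agree. Expanding the square gives
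$$
\mathbb E\max_\sigma\|s(\sigma)\|^2\le1+N/m. \tag{7}
$$

**Proposition 2.** *Let $\beta,\Lambda\ge1$, $m\ge3\beta$ and $N/m\le\Lambda$. Consider the Metropolis chain at unit temperature with energy $-\frac12\beta m\|Ps(\sigma)\|^2$, which proposes a uniform sign at a uniform coordinate. Run it from any state for a number of steps uniform on $\{1,\dots,T\}$. There is a constant $C_1=C_1(\beta,\Lambda)$ such that, if $T\ge C_1m^2$, the final state satisfies*
$$
\rho(P)^2\le\frac4\beta+5\beta\,\mathbb E\|Ps(\sigma)\|^2 .
$$
*The expectation is over the anchors, the number of steps and the chain.*

**Proof.** Define $B\succeq0$ by $\sigma^{\mathsf T}B\sigma=\beta m\|Ps(\sigma)\|^2$ for $\sigma\in\mathbb R^m$. By (2), $\operatorname{tr}B\le2\beta N\le2\beta\Lambda m$. Let $\nu_t$ be the law of the chain at time $t$, given the anchors.

A selected sign whose flip costs $u$ is flipped with probability $\frac12\min(1,e^{-u})$. The heat-bath probability is $1/(1+e^u)\le\min(1,e^{-u})$. Hence the update of coordinate $l$ is the average of the heat-bath kernel and another $\gamma$-invariant Markov kernel. The heat-bath kernel decreases $\operatorname{KL}(\nu\|\gamma)$ by the $l$th term of $\mathcal D(\nu)$, and the other kernel does not increase it. By convexity,
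$$
\operatorname{KL}(\nu_{t+1}\|\gamma)\le\operatorname{KL}(\nu_t\|\gamma)-\mathcal D(\nu_t)/(2m).
$$
Moreover, $\operatorname{KL}(\nu_0\|\gamma)\le m+\max_\sigma\sigma^{\mathsf T}B\sigma$. Write $\mathcal D=\mathcal D(\nu_t)$, where $t$ is the random final time. Summing over time and using (7), we get
$$
\mathbb E\mathcal D\le2m^2\bigl(1+\beta(1+\Lambda)\bigr)/T. \tag{8}
$$

Choose $y$, independently of the anchors, with $\|y\|\le1$ and $\|Py\|_1=\rho(P)$. Put $u_l=(Py)_{i_l}$ and $\bar u=m^{-1}\sum_lu_l^2$, so that $\mathbb E\bar u\le1$. By (6), the vector $b_l=(\beta/m)^{1/2}u_l$ satisfies $bb^{\mathsf T}\preceq B$. Apply Proposition 1 to $\nu_t$ and let $\bar\theta=m^{-1}\sum_l\theta_l$. By the Cauchy–Schwarz inequality and (4),
$$
\frac1m\sum_l|u_l|=\frac1m\sum_l|u_l|(1-\theta_l)+\frac1m\sum_l|u_l|\theta_l\le\Bigl(\frac1\beta+\frac{\bar u\mathcal D}2\Bigr)^{1/2}+(\bar u\bar\theta)^{1/2}.
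$$
Taking expectations gives $\rho(P)\le\beta^{-1/2}+(\mathbb E\mathcal D/2)^{1/2}+(\mathbb E\bar\theta)^{1/2}$. We square this inequality and use (3):
$$
\rho(P)^2\le\frac3\beta+\frac92\beta\,\mathbb E\|Ps(\sigma)\|^2+\frac3{2m}+\Bigl(\frac32+6\beta\Lambda\Bigr)\mathbb E\mathcal D .
$$
By (8), each of the last two terms is at most $1/(2\beta)$ if $C_1$ is large enough. ∎

We shall need to truncate $Ps(\sigma)$ at a level that does not depend on the density of the probes. This is possible when $\operatorname{tr}P^2$ is small compared with $m$. The duality argument is in the spirit of the dense model theorem (see Gowers, 2010). Let $[z]_K$ denote the coordinatewise projection of $z$ onto $[-K,K]$.

**Proposition 3.** *Let $P_0$ be an operator such that $\|P-P_0\|\le\kappa$ and $\|P_0y\|_1\le K\|y\|_1$ for all $y$. There is a function $\Delta\ge0$ of the anchors, with $\mathbb E\Delta^2\le16\operatorname{tr}(P^2)/m$, such that for all $\sigma\in\{-1,1\}^m$ the vector $\zeta=Ps(\sigma)$ satisfies*
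$$
\|\zeta\|\le1+\Delta,\qquad\|\zeta-[\zeta]_K\|\le\kappa+\Delta .
$$

**Proof.** Set
$$
\Delta=\sup_{\|y\|\le1}\Bigl|\frac1m\sum_l|(Py)_{i_l}|-\|Py\|_1\Bigr| .
$$
Let $\xi_1,\dots,\xi_m$ be independent uniform signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor $2$ in $L^2$ norm. Hence
$$
\mathbb E\Delta^2\le16\,\mathbb E\sup_{\|y\|\le1}\Bigl|\frac1m\sum_l\xi_l(Py)_{i_l}\Bigr|^2=16\,\mathbb E\|Ps(\xi)\|^2=\frac{16\operatorname{tr}P^2}m .
$$
For $\|y\|\le1$, (6) gives
$$
\langle y,\zeta\rangle\le\|Py\|_1+\Delta\le\min\{1,\,K\|y\|_1+\kappa\}+\Delta .
$$
The first bound follows. If $e=\zeta-[\zeta]_K$ is nonzero, take $y=e/\|e\|$. Then $\langle y,\zeta\rangle=\|e\|+K\|y\|_1$, which proves the second bound. ∎

## 3. The semidefinite relaxation

For a signed measure $\mu$ on $A^k$, let $S(\mu)$ be the symmetric $kd\times kd$ matrix with entries $\mu(x_u=a,\,x_v=b)$, where $u=v$ is allowed. For a matrix $Y$ indexed by $I$, let $Y_C$ be the block indexed by the variables of $C$. The basic relaxation is
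$$
\operatorname{sdp}=\max\Bigl\{\sum_Cw_C\,\mathbb E_{\mu_C}f_C\;:\;Y\succeq0,\ \ Y_C=S(\mu_C)\text{ for all }C\Bigr\},
$$
where the $\mu_C$ are probability measures. We fix an optimal $Y^*$ whose diagonal entries are at most one, and we write $|\cdot|_1$ for the entrywise $\ell^1$ norm.

From now on, $\varepsilon\in(0,1)$ is fixed and (1) is assumed; note that (1) forces $\alpha_0\le1$. The next two propositions are variants of the robustness and rounding theorems of Raghavendra and Steurer (2009). We prove them in the form needed here.

**Proposition 4.** *There is $\vartheta=\vartheta(k,d,\varepsilon)>0$ with the following property. If $Y\succeq0$ and the probability measures $\mu_C$ satisfy $|Y_C-S(\mu_C)|_1\le\vartheta$ for all $C$, then $\operatorname{sdp}\ge\sum_Cw_C\mathbb E_{\mu_C}f_C-\varepsilon$.*

**Proof.** We may assume that every variable occurs in a term. Write $Y$ as the Gram matrix of vectors $y_{v,a}$. Let $\pi_v$ be the marginal at $v$ of one of the measures $\mu_C$ with $C\ni v$. The other such marginals are within $O(\vartheta)$ of it, where implied constants depend on $k$ and $d$. The vectors
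$$
\tilde y_{v,a}=y_{v,a}-\pi_v(a)\sum_by_{v,b}
$$
sum to zero over $a$. Within a term $C$, their inner products are, up to $O(\vartheta)$, the covariances under $\mu_C$ of the indicators $\mathbf 1\{x_v=a\}$.

Let $t=\varepsilon/(2k)$. Obtain $\mu_C'$ from $\mu_C$ by replacing each coordinate, independently with probability $t$, by a uniform symbol. This multiplies the covariances between distinct variables by $(1-t)^2$. Put $\pi_v'=(1-t)\pi_v+t/d$ and $\Sigma(\pi)=\operatorname{diag}\pi-\pi\pi^{\mathsf T}$. Then
$$
\Sigma(\pi_v')\succeq(1-t)^2\Sigma(\pi_v)+(t/d)\Pi,
$$
where $\Pi$ projects onto the vectors of sum zero. The matrix $\Sigma(\pi'_v)-(1-t)^2(\tilde y_{v,a}\cdot\tilde y_{v,b})_{a,b}$ annihilates constant vectors, so it is positive semidefinite for small $\vartheta$. Write it as the Gram matrix of vectors $o_{v,a}$, using orthogonal subspaces for different $v$. Let $Y'$ be the Gram matrix of the vectors
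$$
\pi_v'(a)\oplus(1-t)\tilde y_{v,a}\oplus o_{v,a}.
$$

We have $Y'_C=S(\mu_C')+O(\vartheta)$. Furthermore, $Y'_{vv}=\operatorname{diag}\pi'_v$, and $Y'_{uv}$ has row sums $\pi'_u$ and column sums $\pi'_v$. Thus $Y_C'$ is in the range of the linear map $S$. Indeed, it is the image of the signed measure
$$
\bigotimes_{v\in C}\pi_v'+\sum_{\{u,v\}\subset C}\bigl(Y'_{uv}-\pi_u'\otimes\pi_v'\bigr)\otimes\bigotimes_{v'\in C\setminus\{u,v\}}\pi'_{v'} .
$$
A fixed right inverse of $S$ on its range now gives $Y_C'=S(\mu_C'')$ with $\mu_C''=\mu_C'+O(\vartheta)$. The mass of $\mu''_C$ is $\operatorname{tr}Y'_{vv}=1$. Since $\mu_C'\ge(t/d)^k$ pointwise, $\mu_C''$ is nonnegative for small $\vartheta$. We have obtained a feasible solution at a loss of at most $kt+O(\vartheta)\le\varepsilon$. ∎

Let $L=\max\{1,(1+1/\alpha)/\vartheta\}$. For $f\in\Gamma$ and a symmetric $kd\times kd$ matrix $Z$, define
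$$
G_f^0(Z)=\max_\mu\bigl(\mathbb E_\mu f-L|Z-S(\mu)|_1\bigr),
$$
where $\mu$ ranges over probability measures. Extend each $f\in\Gamma$ multilinearly to $k$-tuples of distributions on $A$.

**Proposition 5.** *Let $\mathcal Y$ be a bounded set of $d$-tuples of vectors in a Euclidean space. There is a random map $r$ from $\mathcal Y$ to the distributions on $A$, described by a finite table, such that for all $f\in\Gamma$ and $y_1,\dots,y_k\in\mathcal Y$,*
$$
\mathbb Ef\bigl(r(y_1),\dots,r(y_k)\bigr)\ge\alpha\bigl(G^0_f(\operatorname{Gram}(y_1,\dots,y_k))-2\varepsilon\bigr)+\alpha_0 .
$$

**Proof.** Replacing each $y$ by a nearest point of a sufficiently fine finite net changes $G_f^0$ by at most $\varepsilon$. It thus suffices to treat a finite set $\mathcal Y$, with $\varepsilon$ in place of $2\varepsilon$. By the minimax theorem, it is then enough to find, for each probability distribution $w$ on $\Gamma\times\mathcal Y^k$, one map $r$ that satisfies the inequality on average under $w$.

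If $G^0_f<-1/\alpha$ at a tuple, the right-hand side is negative and the inequality holds for every $r$. After conditioning $w$, we may assume that no such tuple occurs. At each remaining tuple, the maximizing $\mu$ satisfies $|\operatorname{Gram}-S(\mu)|_1\le\vartheta$ and $\mathbb E_\mu f\ge G_f^0$.

Form an instance on $\mathcal Y\times\{1,\dots,D\}$ by spreading the weight of $(f,y_1,\dots,y_k)$ equally over the tuples $((y_1,j_1),\dots,(y_k,j_k))$ with $j_1,\dots,j_k$ distinct. By Proposition 4 and (1), its optimum is at least $\alpha(\mathbb E_wG_f^0-\varepsilon)+\alpha_0$. Let $r(y)$ be the empirical distribution of an optimal assignment on $\{y\}\times\{1,\dots,D\}$. The average of $f(r(y_1),\dots,r(y_k))$ under $w$ is within $k^2/D$ of that optimum. Let $D\to\infty$ and take a limit point of the maps $r$. ∎

The function $G_f^0$ is the value of a parametric linear program. It is concave, piecewise affine and $L$-Lipschitz for $|\cdot|_1$. It is therefore the minimum of finitely many affine functions $\ell$, whose slopes are symmetric matrices with entries in $[-L,L]$. Set
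$$
G_f=-\varrho\ln\sum_\ell e^{-\ell/\varrho},\qquad F(Y)=\sum_Cw_C\,G_{f_C}(Y_C),
$$
where $\varrho>0$ is small enough that $G_f^0-\varepsilon\le G_f\le G_f^0$. The function $F$ is smooth and concave, and
$$
F\le1,\qquad F(0)\ge-Lk^2-\varepsilon,\qquad F(Y^*)\ge\operatorname{sdp}-\varepsilon. \tag{9}
$$

Let $\lambda=2k^2d^2L$, and define an operator $M_Y$ on $\mathbb R^I$ by
$$
(M_Yz)_{(v,a)}=\frac1{\lambda p_{(v,a)}}\sum_{C\ni v}w_C\bigl(\nabla G_{f_C}(Y_C)\,z_C\bigr)_{(v,a)}. \tag{10}
$$
It is self-adjoint, and $DF(Y)[zz^{\mathsf T}]=\lambda\langle z,M_Yz\rangle$. By (2), it is a contraction for $\|\cdot\|_\infty$. Being self-adjoint, it is also a contraction for $\|\cdot\|_1$ and $\|\cdot\|$.

**Proposition 6.** *There is a constant $C_0$, independent of the instance, such that for all $Y$ and $z$, all $h\ge0$ and all $\eta\in[0,1/2]$,*
$$
F(Y+hzz^{\mathsf T})\ge F(Y)+h\lambda\langle z,M_Yz\rangle-C_0h^2\|z\|_\infty^4, \tag{11}
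$$
$$
F\bigl((1-\eta)Y+\eta zz^{\mathsf T}\bigr)\ge F(Y)+\eta\,DF(Y)[zz^{\mathsf T}-Y]-C_0\eta^2(1+\|z\|_\infty^4). \tag{12}
$$
*Moreover, if $\omega>0$ and the polynomial $\psi$ satisfies $t\le2\omega+2\psi(t)^2$ on $[-1,1]$, then*
$$
DF(Y)[Y^*]\le\lambda\bigl(2\omega+4\rho(\psi(M_Y))^2\bigr). \tag{13}
$$

**Proof.** The quantity $-\varrho\,D^2G_f(Z)[Z',Z']$ is the variance of $\ell(Z')-\ell(0)$ when $\ell$ has probability proportional to $e^{-\ell(Z)/\varrho}$. It is at most $L^2|Z'|_1^2$, which gives (11).

The probability of $\ell$ is at most $e^{-(\ell(Z)-G_f^0(Z))/\varrho}$. Hence the second moment of $\ell(Z)-G^0_f(Z)$ is bounded uniformly in $Z$, and so is the above variance for $Z'=Z$. On the segment $Z_t=(1-t)Y_C+tz_Cz_C^{\mathsf T}$, the direction of motion is $(z_Cz_C^{\mathsf T}-Z_t)/(1-t)$. The second derivative along this segment is therefore $O(1+\|z\|_\infty^4)$ for $t\le1/2$, which gives (12).

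For (13), we use the argument of Nesterov (1998). Let $g$ be a centered Gaussian vector with covariance $Y^*$, and let $z_i=(Y^*_{ii})^{1/2}\operatorname{sign}g_i$. The arcsine formula and the Schur product theorem give $\mathbb Ezz^{\mathsf T}\succeq(2/\pi)Y^*\succeq Y^*/2$. Put $P=\psi(M_Y)$. Since $\|z\|_\infty\le1$, we obtain $\mathbb E\|Pg\|^2\le2\mathbb E\|Pz\|^2\le2\rho(P)^2$. Consequently,
$$
\lambda^{-1}DF(Y)[Y^*]=\mathbb E\langle g,M_Yg\rangle\le2\omega\,\mathbb E\|g\|^2+2\,\mathbb E\|Pg\|^2\le2\omega+4\rho(P)^2 .\qquad∎
$$

## 4. Polynomial-time approximation by stochastic continuation

We maximize $F$ by rank-one updates, as in the Frank–Wolfe method of Hazan (2008). The difficulty is that the chain has no room to store these updates. We therefore use two kinds. Those of the first kind are computed from random marks and need no storage. They make the positive spectrum of $M_Y$ sparse. Those of the second kind are found by annealing and are stored in a block of probes. By Proposition 3, the number of updates of the second kind does not depend on the size of the blocks. The blocks can therefore be made small enough to fit together in a small part of $V$.

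The constants are chosen in the following order.

1. Put $\omega=\varepsilon/(22\lambda)$, $\beta=1/\omega$, $c=20/\omega^2$ and $\kappa=\omega/(8c)$.
2. Let $\psi_*$ equal $0$ on $[-1,\omega]$ and $1$ on $[2\omega,1]$, and be affine in between. Choose a polynomial $\psi_0$ within $\kappa/2$ of $\psi_*$ on $[-1,1]$. Let $K$ be the sum of the absolute values of its coefficients.
3. Choose $\eta\in(0,1/2]$ with $C_0\eta(1+c^2K^4)\le\lambda\omega$, and then $J$ with $(1-\eta)^J\lambda\le\varepsilon$. Put $\Lambda=2dkJ/\varepsilon$.
4. Put $\delta=\min\{\kappa^2\omega/(64\Lambda),\,\eta\omega/3\}$. Choose a polynomial $\psi:[-1,1]\to[0,1]$ within $\delta$ of $\psi_*$. Let $K'$ be the sum of the absolute values of its coefficients.
5. Choose an integer $H$ such that $h=1/(\delta H)$ satisfies $4C_0K'^4h\le\lambda\delta^2$.

Since $\delta\le1/4$, we have, for $t\in[-1,1]$,
$$
t\le2\omega+2\psi(t)^2,\qquad t\psi(t)^2\ge\omega\psi(t)^2-2\delta^2. \tag{14}
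$$
The $J$ blocks have size $m=\lfloor\varepsilon n/(kJ)\rfloor$. We assume for now that $m\ge3\beta$, which implies $N/m\le\Lambda$. Let $s_j(x)$ be the vector (6) formed from the signs and the anchors of the probes in $V_j$.

**The energies.** Given $x\in E$, start from $Y=0$ and do the following for $j=1,\dots,J$.

(a) Repeat $H_j$ times the update
$$
Y\leftarrow Y+hzz^{\mathsf T},\qquad z=\psi(M_Y)\xi .
$$
Here $H_j$ is uniform on $\{0,\dots,H-1\}$. Each repetition has its own vector $\xi$, whose entries $\xi_i=\pm(Np_i)^{-1/2}$ have independent uniform signs.

(b) Put $\zeta_j(x)=\psi(M_Y)s_j(x)$ and perform the update
$$
Y\leftarrow(1-\eta)Y+\eta c\,zz^{\mathsf T},\qquad z=[\zeta_j(x)]_K .
$$

The integers $H_j$ and the signs in (a) are independent and are drawn once, before the run. Let $Y^j(x)$ be the matrix obtained after step (b). It depends on $x$ only through the blocks $V_1,\dots,V_j$.

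The matrix $Y$ is kept as the Gram matrix of vectors $y_{v,a}$, and each update rescales these vectors and appends one coordinate. The final tuples $y_v=(y_{v,a})_{a\in A}$, padded with zeros, lie in a bounded subset of $(\mathbb R^{JH})^d$ that does not depend on the instance. Let $r$ be the random map of Proposition 5 for this set. Let $a_v(x)\in A$ be sampled from $r(y_v)$ by means of an independent uniform mark at $v$. Define
$$
W_j(x)=-\tfrac12\beta m\|\zeta_j(x)\|^2\quad(1\le j\le J),\qquad
W_{J+1}(x)=\ln\Bigl(\frac{2dk}\varepsilon\Bigr)\sum_{v\text{ not a probe}}\mathbf 1\{x_v\ne a_v(x)\}.
$$

**The algorithm.** Let $\tau_*=\varepsilon/(n\ln d)$ and $T=\lceil C_1(\beta,\Lambda)m^2\rceil$. Stage $j$ is run at temperature $\tau_j=2^{J+2-j}\tau_*$, as follows. Coordinates and symbols are proposed uniformly from the sets shown, and the random lengths are independent.

| Stage | Energy | Coordinate | Symbol | Number of steps |
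|---|---|---|---|---|
| $j\le J$ | $\tau_jW_j$ | $V_j$ | $\{0,1\}$ | uniform on $\{1,\dots,T\}$ |
| $J+1$ | $\tau_{J+1}W_{J+1}$ | non-probes | $A$ | $\lceil dn\ln(2k/\varepsilon)\rceil$ |
| $J+2$ | $U$ | $V$ | $A$ | all remaining steps |

We extend $(U_\tau,q_\tau)$ to a piecewise-constant function of $\tau$, given by the last row for all $\tau\le\tau_*$. This defines an SC process with target energy $U$.

**Proposition 7.** *From any initial state, the state $x$ at the end of stage $J$ satisfies $\mathbb EF(Y^J(x))\ge\operatorname{sdp}-3\varepsilon$.*

**Proof.** The blocks $V_1,\dots,V_j$ do not change between the end of stage $j$ and the end of stage $J+1$. We write $Y^j$ for the corresponding matrix, with $Y^0=0$, and put $D_j=F(Y^*)-\mathbb EF(Y^j)$. By (9), $D_0\le3\lambda/8$. We prove by induction that
$$
D_j\le\tfrac38\lambda(1-\eta)^j+\varepsilon. \tag{15}
$$
For $j=J$, this gives the proposition. Assume (15) for $j-1$. Since $F(Y^*)\ge-\varepsilon$ and $\lambda\ge8$, we then have $1-\mathbb EF(Y^{j-1})\le\lambda$.

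*Step (a).* Imagine that all $H$ repetitions are carried out, giving matrices $Y_0=Y^{j-1},Y_1,\dots,Y_H$. Put $P_t=\psi(M_{Y_t})$. The vector $z=P_t\xi$ satisfies $\|z\|_\infty\le\sqrt2K'$. The vectors $\mathbf 1_i/\sqrt{p_i}$ form an orthonormal basis, so by (14),
$$
\mathbb E\bigl[\langle z,M_{Y_t}z\rangle\mid Y_t\bigr]=\frac1N\operatorname{tr}(M_{Y_t}P_t^2)\ge\frac\omega N\operatorname{tr}P_t^2-2\delta^2 .
$$
By (11) and the choice of $h$,
$$
\mathbb EF(Y_{t+1})-\mathbb EF(Y_t)\ge h\lambda\Bigl(\frac\omega N\,\mathbb E\operatorname{tr}P_t^2-3\delta^2\Bigr).
$$
The left-hand sides add up to at most $\lambda$, and $hH=1/\delta$. Hence the matrix $Y=Y_{H_j}$ actually produced by (a), and the operator $P=\psi(M_Y)$, satisfy
$$
\frac1N\,\mathbb E\operatorname{tr}P^2\le\frac{4\delta}\omega,\qquad
\mathbb EF(Y)\ge\mathbb EF(Y^{j-1})-3\lambda\delta\ge\mathbb EF(Y^{j-1})-\eta\lambda\omega. \tag{16}
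$$

*The annealing stage.* The matrix $Y$ is independent of the anchors of $V_j$ and of the length of stage $j$, and it is constant during that stage. Conditionally on $Y$ and on the state at the start of the stage, the signs of the probes in $V_j$ therefore follow the chain of Proposition 2. Let $\zeta=Ps_j$ at the end of the stage.

By (14), $\langle\zeta,M_Y\zeta\rangle\ge\omega\|\zeta\|^2-2\delta^2\|s_j\|^2$. The constants satisfy $c\omega=20\beta$ and $2c\delta^2(1+\Lambda)\le\omega$. Using (7), Proposition 2 and (13) in turn, we obtain
$$
c\,\mathbb E\langle\zeta,M_Y\zeta\rangle\ge20\beta\,\mathbb E\|\zeta\|^2-\omega\ge4\,\mathbb E\rho(P)^2-17\omega\ge\lambda^{-1}\mathbb E\,DF(Y)[Y^*]-19\omega. \tag{17}
$$

*Step (b).* Apply Proposition 3 conditionally on $Y$, with $P_0=\psi_0(M_Y)$. By (16), $\mathbb E\Delta^2\le64\Lambda\delta/\omega\le\kappa^2$. Thus $z=[\zeta]_K$ satisfies
$$
\mathbb E\bigl|\langle z,M_Yz\rangle-\langle\zeta,M_Y\zeta\rangle\bigr|\le2\,\mathbb E\bigl[(1+\Delta)(\kappa+\Delta)\bigr]\le8\kappa=\omega/c .
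$$
Together with (17) and the concavity of $F$, this gives
$$
\mathbb E\,DF(Y)[czz^{\mathsf T}-Y]\ge\mathbb E\,DF(Y)[Y^*-Y]-20\lambda\omega\ge F(Y^*)-\mathbb EF(Y)-20\lambda\omega .
$$
We apply (12) to $\sqrt c\,z$, and then use (16):
$$
D_j\le(1-\eta)\bigl(F(Y^*)-\mathbb EF(Y)\bigr)+21\eta\lambda\omega\le(1-\eta)D_{j-1}+22\eta\lambda\omega .
$$
Since $22\lambda\omega=\varepsilon$, this proves (15). ∎

We can now state the main result.

**Theorem 1.** *Let $\Gamma$ be a finite family of functions $A^k\to[0,1]$, let $\alpha>0$ and $\alpha_0$ satisfy (1), and let $\varepsilon>0$. There are constants $R$ and $C_*$, and a randomized SC algorithm on $E=A^V$ with target energy $U$, with the following properties.*

*(i) The scheme is local of depth $R$, and the cooling sequence is piecewise constant with at most $R$ stages.*

*(ii) Each proposal changes at most one coordinate, and the communication scheme depends on the instance only through $n$.*

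*(iii) For every instance over $\Gamma$ with $n$ variables, every initial state and every $t\ge C_*n^2$,*
$$
\mathbb E\operatorname{val}(X_t)\ge\alpha\operatorname{sdp}+\alpha_0-\varepsilon\ge\alpha\operatorname{opt}+\alpha_0-\varepsilon .
$$
*The expectation is over the random data of the scheme and the chain.*

**Proof.** Suppose first that $m\ge3\beta$, and take the algorithm constructed above. By (10), applying $M_Y$ to a vector takes one round of message passing. Computing any $W_j$ thus takes at most $JH\deg\psi$ such rounds, with lists of bounded length. Computing $U$ takes one round. This proves (i), and (ii) is clear. The first $J+1$ stages last $O(n^2)$ steps in total.

The assignment $a=(a_v(x))_{v\in V}$ is constant during stage $J+1$. The map $r$ and the rounding marks are independent of the first $J$ stages. Propositions 5 and 7, with $G_f\le G_f^0$, therefore give
$$
\mathbb E\operatorname{val}(a)\ge\alpha(\operatorname{sdp}-5\varepsilon)+\alpha_0 .
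$$

Let $v$ be one of the $n'\le n$ non-probes, and let $e_t$ be the probability that $x_v\ne a_v$ after $t$ steps of stage $J+1$. Then
$$
e_{t+1}\le\Bigl(1-\frac1{dn'}\Bigr)e_t+\frac1{n'}\cdot\frac\varepsilon{2dk},
$$
so that $e_t\le e^{-t/(dn)}+\varepsilon/(2k)$. At the end of the stage this is at most $\varepsilon/k$. Also, each variable is a probe with probability $Jm/n\le\varepsilon/k$. The expected value of the state at the end of stage $J+1$ is hence at least $\mathbb E\operatorname{val}(a)-2\varepsilon$.

During the last stage, the divergence of the law of the chain from the Gibbs distribution at temperature $\tau_*$ does not increase. Equivalently, the mean energy minus $\tau_*$ times the entropy does not increase. The entropy lies in $[0,n\ln d]$, so the mean energy never exceeds its value at the start of the stage by more than $\varepsilon$. This holds conditionally on the earlier stages. For all $t\ge C_*n^2$, we conclude that
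$$
\mathbb E\operatorname{val}(X_t)\ge\alpha\operatorname{sdp}+\alpha_0-(5\alpha+3)\varepsilon. \tag{18}
$$

If $m<3\beta$, then $n$ is bounded and we run only the last stage. Since $0\le U\le1$, all single-site transition probabilities and all holding probabilities are bounded below by a positive constant. After a bounded number of steps, the chain is therefore within $\varepsilon$ of the Gibbs distribution in total variation. The mean energy of that distribution is at most $\min U+\tau_*n\ln d$. Hence $\mathbb E\operatorname{val}(X_t)\ge\operatorname{opt}-2\varepsilon$, and (18) follows from (1).

Replacing $\varepsilon$ by $\min\{\varepsilon,1\}/(5\alpha+3)$ completes the proof. ∎

Each evaluation of an energy takes a number of operations on real numbers that is linear in the size of the instance, so the whole algorithm runs in polynomial time. For Max-Cut, Theorem 1 gives the ratio $0.878\ldots-\varepsilon$ of Goemans and Williamson (1995) on every graph with nonnegative weights. When the relaxation is exact for $\Gamma$, the expected energy comes within $\varepsilon$ of the ground state energy. By Thapper and Živný (2016), this is the case for every rational-valued family whose exact optimization is not NP-hard.

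No cooling schedule gives SA the same guarantee, as a familiar trap shows. Let $A=\{0,1\}$ and $\Gamma=\{x_1x_2\cdots x_k,\ 1-x_1\}$. Rounding all the marginals of a solution of the relaxation at one uniform threshold shows that $\operatorname{sdp}=\operatorname{opt}$. Take $k$ large, put $w=k(3/4)^{k-1}$, and spread the weights $1-w$ and $w$ of the two functions evenly over all tuples. Then $\operatorname{opt}\ge1-w$, and a state with $j$ ones has value
$$
(1-w)\binom jk\Big/\binom nk+w\Bigl(1-\frac jn\Bigr).
$$
This is nonincreasing for $j\le\frac34(n-1)$. For large $n$ and $0.6n\le j\le0.7n$, SA with uniform single flips thus decreases $j$ with probability at least $0.6$ and increases it with probability at most $0.4$, at any temperature. Hence $(3/2)^j$ is a supermartingale in that range. From a uniform initial state, with high probability, SA stays below $0.7n$ ones for exponentially many steps. Its value during that time is at most $w+0.7^k$, whereas SC reaches an expected value of $1-w-\varepsilon$ in $O(n^2)$ steps.

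Theorem 1 describes the power of SC and is not meant as a practical recipe. Its constants are very large, and the intermediate energies couple variables at a distance that grows as $\varepsilon\to0$. The polynomial-time guarantee does not come at the expense of global convergence, however. Below $\tau_*$, the energy is $U$, and the communication matrix is constant, symmetric and irreducible, with positive diagonal. The same SC process therefore satisfies assumptions (A1)–(A3) of Robini and Reissman (2011), and their Theorem 2 applies to it.
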